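# Proximal Identification of Population Intervention Indirect Effects with an Incomplete Outcome Proxy: A Sharp Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal formulas for the population intervention indirect effect, and for the effect of an intervening variable, need two proxies that are each as rich as the unmeasured confounder. We show that under the same conditional independences the outcome proxy can be much coarser, and we determine how coarse. We first give an identification theorem for general state spaces that strictly contains the three strategies of Bai, Cui and Sun (2025). For a categorical confounder, we then replace completeness of the outcome proxy by a rank condition that is necessary and sufficient for identification at almost every value of the other parameters. If the confounder, exposure proxy, outcome proxy and mediator have $k,r,d$ and $s$ levels, the effects are generically identified if and only if $r\ge k$ and either $k\le\lceil(s-\frac12)(d-1)\rceil$ or $(k,d,s)=(4,3,2)$. The existing formulas require $k\le d$. For categorical data we also construct an efficient estimator. Its variance can be smaller than the earlier efficiency bound by an arbitrarily large factor.

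## 1 Introduction

Mediation analysis is difficult when an unmeasured variable $U$ affects the exposure $A$, the mediator $M$ and the outcome $Y$. Bai, Cui and Sun (2025), henceforth BCS, treated this problem for the population intervention indirect effect (PIIE) of Fulcher et al. (2020) and the intervening variable effect of Wen et al. (2024). Their three identification formulas use an exposure proxy $Z$ and an outcome proxy $W$. For a general outcome law, each formula needs both proxies to have at least as many levels as $U$.

The model contains more information than these formulas use. Given $(U,A)$, the mediator is independent of both proxies, so it is a third measurement of $U$. The law of $W$ given $U$ is also the same in the two exposure arms, so the arms constrain each other. We determine exactly how far these facts relax the requirement on $W$, without adding any exclusion restriction.

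### 1.1 Prior works on proximal mediation

**Example 1 (A coarse outcome proxy).** BCS study the effect of alcohol use on depression through depersonalization. Suppose that the confounder consists of two binary traits, genetic liability and early trauma, and so has four levels. Suppose also that $W$ is a three-point rating and that the mediator is binary. None of their formulas applies in general, however informative $Z$ is. We show that the PIIE is nevertheless generically identified.

Proximal identification through bridge functions is due to Miao et al. (2018). Shi et al. (2020) developed the categorical case, with both proxies as rich as the confounder. Dukes et al. (2023) introduced nested bridge functions for natural effects, and BCS adapted them to the PIIE. Later extensions cover path-specific effects (Bai et al., 2026) and treatment-induced confounding (Zhang et al., 2026). The closest subsequent paper is Guo, Wen and Shpitser (2026), which gives three sets of conditions for the same functional. The first is that of BCS, and the other two assume completeness of both proxies.

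### 1.2 Prior works on latent class decompositions

Another approach recovers the latent law from three conditionally independent measurements (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009). Causal applications include Kuroki and Pearl (2014), Deaner (2023) and Saha et al. (2026). Guo, Ogburn and Shpitser (2025) note that Kruskal's theorem allows one proxy to have fewer levels than $U$. Stronger uniqueness criteria for a single array are due to Chiantini and Ottaviani (2012), Domanov and De Lathauwer (2015) and Lovitz and Petrov (2023). Sørensen and De Lathauwer (2015) showed that coupling several arrays improves uniqueness.

We use three ideas from this literature. When one factor has full rank, uniqueness is a question about product vectors in a subspace (Jiang and Sidiropoulos, 2004). Generic statements can be proved by counting dimensions (Domanov and De Lathauwer, 2015). At the critical dimension, decompositions can be counted by a degree (Bocci et al., 2014).

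### 1.3 Our contribution

- **General identification.** Theorem 3.1 contains the three strategies of BCS. It also covers models with a continuous confounder and a binary outcome proxy.
- **A sharp criterion.** Our main result, Theorem 3.2, characterizes the matrices $P(W\mid U)$ under which the effects are generically identified, including every boundary case. The number of latent classes need not be known. Corollary 3.1 gives the exact threshold on the numbers of levels.
- **Efficient inference.** Theorem 4.1 gives the efficiency bound of the categorical model with covariates, and an estimator that attains it. Theorem 4.2 shows that the gain is unbounded even where the earlier formulas apply.

All proofs are in the Appendix.

## 2 Causal Identification via Confounding Bridge Functions

We observe $O=(Z,A,W,M,Y)$ with $A\in\{0,1\}$. All variables take values in standard Borel spaces. Until Section 4 we fix a value of the baseline covariates $X$ and omit it from the notation. The target is
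$$
\Psi=\mathbb E[(1-A)Y]+\mathbb E[A\,\tau(U)],\qquad
\tau(u)=\int \mathbb E(Y\mid u,A=1,m)\,\mathrm dF(m\mid u,A=0).\tag{1}
$$
BCS show that $\Psi=\mathbb E[Y(A,M(0))]$ under their Assumptions 6–9, so that the PIIE is $\mathbb E(Y)-\Psi$. Under their Assumptions 6 and 10–12, $\Psi$ is the intervening variable estimand $\mathbb E[Y(a_M=0)]$.

**Assumption 1 (Proxies).** $Z\perp (W,M,Y)\mid U,A$ and $W\perp(A,M)\mid U$.

**Assumption 2 (Positivity and moments).** Almost surely, $0<P(A=1\mid U)<1$ and $F(\mathrm dm\mid U,A=0)\ll F(\mathrm dm\mid U,A=1)$. Moreover $\mathbb EY^2<\infty$, and the integrals in (1) converge absolutely.

**Assumption 3 (Completeness of $Z$).** For $a=0,1$, if $g(U)$ is square-integrable given $A=a$ and $\mathbb E[g(U)\mid Z,A=a]=0$, then $g(U)=0$ almost surely.

For categorical $U$ and positive mediator probabilities, Assumption 3 is equivalent to the condition that BCS place on $Z$. We say that $\Psi$ is *identified* if it has the same value under all laws of $(U,O)$ that satisfy Assumptions 1–3 and induce the observed law. These competing laws may have any latent space. Each of them arises from structural equations with independent errors that satisfy the counterfactual assumptions of BCS. Our positive and negative results therefore apply to both causal estimands.

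The bridge equations of BCS are
$$
\begin{aligned}
&\mathbb E[Y-h_1(W,M,A)\mid Z,A,M]=0, &&\mathbb E[h_1(W,M,a)-h_0(W,a)\mid Z,A=0]=0,\\
&\mathbb E[(1-A)q_0(Z)-A\mid W]=0, &&\mathbb E[Aq_1(Z,M)-(1-A)q_0(Z)\mid W,M]=0.
\end{aligned}\tag{2}
$$
Their Theorems 3.1–3.4 state that $\Psi=\mathbb E\,b(O)$ for
$$
\begin{aligned}
b_{\rm OR}&=h_0(W,A),\qquad b_{\rm IPW}=(1-A)Y+AYq_1(Z,M),\\
b_{\rm hyb}&=(1-A)\{q_0(Z)h_1(W,M,1)+h_1(W,M,0)\}.
\end{aligned}\tag{3}
$$
The last two formulas assume completeness of $W$. The assumptions of the first imply $\mathbb E[Y-h_1(W,M,A)\mid U,A,M]=0$. If $U$ has $k$ levels and $P(W\mid U)$ has rank below $k$, then $W$ is not complete, and this equation has no solution for almost every outcome law.

## 3 Identification Methods under an Incomplete Outcome Proxy

### 3.1 Generalized bridge functions

A *stratum law* is a law $Q$ of $O$ that satisfies Assumptions 1–2 with a constant $U$. Write $\tau_Q$ and $\Psi(Q)$ for the corresponding quantities in (1). A *null function* is a square-integrable function $1\{A=a\}f(W,M,Y)$ such that $\mathbb E[f(W,M,Y)\mid Z,A=a]=0$.

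Let $\mathcal F$ be a countable family of integrable functions of $O$. An integrable function $b$ is a *generalized bridge for $\mathcal F$* if $\mathbb E_Qb=\Psi(Q)$ for every stratum law $Q$ under which $b$ is integrable and every member of $\mathcal F$ has mean zero.

**Theorem 3.1 (Generalized bridge).** Suppose that Assumptions 1–2 hold.

(i) If $\mathbb E(f\mid U)=0$ for all $f\in\mathcal F$ and $b$ is a generalized bridge for $\mathcal F$, then $\Psi=\mathbb E\,b(O)$.

(ii) Under Assumption 3, $\Psi$ is identified whenever some countable family of null functions has a generalized bridge.

**Proposition 3.1.** Under the respective assumptions of BCS, each function in (3) satisfies the hypotheses of Theorem 3.1(i) for a suitable $\mathcal F$.

The next example shows that the extension is strict for continuous confounders. As in Hu and Schennach (2008), one measurement only has to separate the values of $U$.

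**Example 2 (Continuous confounder, binary proxy).** Under Assumptions 1–3, let $U$ have a density on $(0,1)$, let $W\mid U\sim\mathrm{Bernoulli}(U)$, and let $M\mid U,A=a\sim N(\gamma_a+\beta U,1)$ with $\beta\ne0$. Suppose that $\mathbb EY^4<\infty$ and that $\mathbb E(Y\mid U,A=1,M)=\mu(U,M)$ is a polynomial that is not affine in $U$. No formula in (3) applies, because $\mathbb E[h(W)\mid U]$ is always affine in $U$.

The scaled Hermite polynomials $H_{na}(m)=\beta^{-n}\mathrm{He}_n(m-\gamma_a)$ satisfy $\mathbb E[H_{na}(M)\mid U,A=a]=U^n$. For a polynomial $g(u)$, obtain $g^\sharp(m)$ by replacing each $u^n$ with $H_{n1}(m)$. Both $\tau(u)$ and $\kappa_n(u)=\mathbb E(YM^n\mid u,A=1)$ are polynomials. Take the null functions
$$
1\{A=a\}\{WH_{na}(M)-H_{n+1,a}(M)\},\qquad A\{YM^n-\kappa_n^\sharp(M)\},\qquad n\ge0.
$$
Suppose that they have mean zero under a stratum law $Q$, and put $\ell=\mathbb E_QW$. By induction, $\mathbb E_Q[H_{na}(M)\mid A=a]=\ell^n$. Thus $M$ given $A=a$ has the moments, and hence the law, of $N(\gamma_a+\beta\ell,1)$. By the second family, the square-integrable function $\mathbb E_Q(Y\mid A=1,m)-\mu(\ell,m)$ is orthogonal to all polynomials under this normal law with $a=1$, so it vanishes. Hence $\tau_Q=\tau(\ell)$, and $(1-A)Y+A\tau^\sharp(M)$ is a generalized bridge.

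### 3.2 A necessary and sufficient condition on the outcome proxy

Now let $U$ have $k\ge2$ levels, let $W$ have $d$ levels and let $M$ have $s\ge2$ levels. Define the positive probability vectors
$$
\omega_j=P(W=\cdot\mid U=j),\qquad \nu_{ja}=P(M=\cdot\mid U=j,A=a).
$$
The model has four freely varying components: the vectors $\omega_j$, the *mediator law* $\nu=(\nu_{ja})$, the law of $(U,Z,A)$, and the *outcome law* of $Y$ given $(U,A,W,M)$. "Almost every" refers to Lebesgue measure on the relevant simplices.

For a nonempty set $I$ of classes, put
$$
\operatorname{rk}(I)=\dim\operatorname{span}\{\omega_j:j\in I\},\qquad
\Delta(I)=(2s-1)\{\operatorname{rk}(I)-1\}-2(|I|-1).\tag{4}
$$
Call $I$ *exceptional* if $s=2$, $|I|=4$ and $\operatorname{rk}(I)=3$. An exceptional set has $\Delta(I)=0$.

**Assumption 4 (Rank condition).** $\Delta(I)>0$ for every non-exceptional $I$ with $|I|\ge2$.

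Completeness of $W$ means that $\operatorname{rk}(I)=|I|$ for all $I$, and it implies Assumption 4. The new condition asks only for rank about $|I|/(s-\frac12)$. If $s\ge k$, it says only that the $\omega_j$ are distinct.

Let $S_a=\operatorname{span}\{\omega_j\otimes\nu_{ja}:j\le k\}$. Under Assumption 3 this is the span of the observed tables $P(W,M\mid Z=z,A=a)$. Consider the system
$$
\omega\otimes v_0\in S_0,\qquad \omega\otimes v_1\in S_1,\tag{5}
$$
in nonzero vectors $(\omega,v_0,v_1)$, each taken up to scale. The triples $x_j=(\omega_j,\nu_{j0},\nu_{j1})$ are solutions. When the products $\omega_j\otimes\nu_{ja}$ are linearly independent in each arm, choose functions $\chi_{ia}$ with $\mathbb E[\chi_{ia}(W,M)\mid U=j,A=a]=1\{i=j\}$.

**Theorem 3.2 (Sharp criterion).** Fix any $\omega_1,\dots,\omega_k$, and suppose that Assumptions 1–3 hold.

*(Part 1)* Suppose that Assumption 4 holds. For almost every mediator law, the products are independent in each arm and the only solutions of (5) are $x_1,\dots,x_k$. Then, for every law of $(U,Z,A)$ and every outcome law, $\Psi$ is identified by
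$$
\Psi=\mathbb E\Big[(1-A)Y+A\sum_{j}\tau(j)\chi_{j1}(W,M)\Big],\tag{6}
$$
and the integrand is a generalized bridge for a family of null functions.

For the converses, let $Z$ have $r\ge k$ levels, let $Y$ take finitely many values (at least two), and let all probabilities be positive.

*(Part 2)* Suppose that $\Delta(I)<0$ for some $I$. Then for almost every mediator law, every law of $(U,Z,A)$ and almost every outcome law, $\Psi$ is not identified.

*(Part 3)* Suppose that $\Delta(I)\ge0$ for all $I$ but Assumption 4 fails. Then $\Psi$ is not identified on a nonempty open set of the remaining parameters.

Thus $\Psi$ is identified at almost every value of the remaining parameters if and only if Assumption 4 holds. The competing laws in Parts 2 and 3 also have $k$ classes.

Formula (6) can be computed from the observed law. Solving (5) gives the $x_j$, and with them $\chi_{j1}$ and the ratios $\rho_j(m)=\nu_{j0}(m)/\nu_{j1}(m)$. The numbers $t_j(m)=\mathbb E[Y1\{M=m\}\mid U=j,A=1]$ are the unique coefficients in
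$$
\mathbb E[Y1\{M=m\}\mid Z,A=1]=\sum_jt_j(m)\,\mathbb E[\chi_{j1}(W,M)\mid Z,A=1],
$$
and $\tau(j)=\sum_m\rho_j(m)t_j(m)$. The proof of Part 1 also covers continuous $W$ or $M$, provided that its hypotheses hold for some finite partitions of their ranges.

**Corollary 3.1 (Threshold).** In the model with $k\ge2$ classes, let $Z,W,M$ have $r$, $d$ and $s\ge2$ levels, and let $Y$ take finitely many values (at least two). The observed law determines $\Psi$ at almost every parameter if and only if
$$
r\ge k\quad\text{and}\quad\Big[\,k\le\big\lceil(s-\tfrac12)(d-1)\big\rceil\ \text{ or }\ (k,d,s)=(4,3,2)\,\Big].
$$

## 4 Semiparametric Inference

### 4.1 Efficiency bound and efficient estimation

Let $O$ be categorical. Write $\eta$ for the parameter of the $k$-class model, a point in the interior of a product of simplices. Let $p_\eta$ be the vector of cell probabilities, $\psi(\eta)$ the value of (1), $\dot\ell_\eta$ the score and $\mathcal I(\eta)$ the Fisher information. Call $\eta$ *regular* if:

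- both matrices $C_a=(P(Z=z,A=a,U=j))_{z,j}$ have rank $k$;
- the products $\omega_j\otimes\nu_{ja}$ are independent in each arm;
- the $x_j$ are the only complex solutions of (5), and each is *simple*, meaning that the linearized system at $x_j$ has only the solutions that rescale $x_j$.

The proof of Theorem 3.2 shows that, under Assumptions 3 and 4, almost every mediator law gives a regular parameter. At a regular parameter $\mathcal I(\eta)$ is invertible (Lemma A.4), and we put
$$
\varphi(o;\eta)=\psi(\eta)+\nabla\psi(\eta)^\top\mathcal I(\eta)^{-1}\dot\ell_\eta(o).
$$

Now restore arbitrary covariates $X$. The law of $O$ given $X=x$ is $p_{\eta(x)}$, and $\Psi=\mathbb E\,\psi(\eta(X))$. The law of $X$ and the function $\eta(\cdot)$ are unknown. Suppose that $\eta(X)$ lies almost surely in a compact set $K$ of regular parameters. Let $H$ be the set of parameters whose entries and Fisher eigenvalues are all at least $\epsilon$, where $\epsilon>0$ is small enough that $K\subset H$.

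We use cross-fitting (Chernozhukov et al., 2018). Split $n$ independent observations into a fixed number of equal folds. For each fold, estimate $\pi(x)=p_{\eta(x)}$ from the other folds by any multinomial regression $\hat\pi(x)$. Let $\hat\eta(x)$ be a measurable minimizer of $|p_\eta-\hat\pi(x)|$ over $H$. The estimator $\hat\Psi$ is the sample mean of $\varphi(O_i;\hat\eta(X_i))$.

**Theorem 4.1.** The efficient influence function is $\varphi(O;\eta(X))-\Psi$. If $\|\hat\pi-\pi\|_{L_2(P_X)}=o_p(n^{-1/4})$ in each fold, then
$$
\sqrt n(\hat\Psi-\Psi)=n^{-1/2}\sum_{i=1}^n\{\varphi(O_i;\eta(X_i))-\Psi\}+o_p(1).
$$

### 4.2 Efficiency gain when both proxies are complete

Theorem 4.1 of BCS gives the efficiency bound of the larger model in which only the existence of $h_1$ and $h_0$ is imposed. Denote it by $V_{\rm br}(\eta)$. Without covariates, our bound is $V(\eta)=\nabla\psi^\top\mathcal I^{-1}\nabla\psi$.

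**Theorem 4.2.** Let $r=d=k$, and let $\eta_*$ be a regular parameter at which $P(W\mid U)$ is singular. Suppose that for some $m$, the ratio $\rho_j(m)$ is not constant in $j$, and $j\mapsto\mathbb E(Y\mid U=j,A=1,m)$ is not of the form $\mathbb E[h(W)\mid U=j]$. Let $\eta_n\to\eta_*$ through parameters with invertible $P(W\mid U)$. Then $\eta_n$ is eventually regular, $V(\eta_n)\to V(\eta_*)<\infty$, and $V_{\rm br}(\eta_n)\to\infty$.

Such parameters exist. For example, take $k=s=3$, three distinct collinear vectors $\omega_j$, and almost any values of the other parameters.

## 5 Numerical Illustration

We solve an instance of Example 1 exactly. Let
$$
\omega_1=\tfrac14(2,1,1),\quad\omega_2=\tfrac14(1,2,1),\quad\omega_3=\tfrac14(1,1,2),\quad\omega_4=\tfrac13(\omega_1+\omega_2+\omega_3).
$$
Let $P(M=1\mid U=j,A=a)$ be $(0.3,0.4,0.5,0.2)$ for $a=0$ and $(0.8,0.7,0.6,0.5)$ for $a=1$.

Write a candidate probability vector as $\omega=\sum_{j\le3}y_j\omega_j$. In arm $a$, put $\delta_j=\nu_{ja}(1)-\nu_{4a}(1)$ and $\delta=v_a(1)-\nu_{4a}(1)$. Then (5) says that $y_j(\delta_j-\delta)=\beta\delta_j$ for $j=1,2,3$ and some $\beta$. Eliminating $\delta$ and $\beta$ gives
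$$
y_2y_3-4y_1y_3+3y_1y_2=0\quad(a=0),\qquad 3y_2y_3-4y_1y_3+y_1y_2=0\quad(a=1).
$$
Each arm alone leaves a whole conic of candidates. Subtracting the equations gives $y_2(y_1-y_3)=0$, from which the common points are exactly $\omega_1,\dots,\omega_4$. At each of them the equations determine $\delta$. Hence (6) identifies $\Psi$ for every complete $Z$ and every outcome law.

## 6 Comparison with Bridge Formulas and Single-Array Criteria

One could instead decompose the array of $(Z,W,M)$ in each arm and match the classes through $W$. With $Z$ complete and the other factors generic, Kruskal's theorem gives $k\le d+s-2$. Corollary 1.7 of Domanov and De Lathauwer (2015) reaches $k=(d-1)(s-1)$ for $d,s\ge3$. For a binary mediator, neither goes beyond $k\le d$. The table shows the largest $k$ allowed by each approach.

| $(d,s)$ | Formulas (3) | Better single-array bound | Exact value (Corollary 3.1) |
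|---|---|---|---|
| $(2,5)$ | 2 | 5 | 5 |
| $(3,2)$ | 3 | 3 | 4 |
| $(10,2)$ | 10 | 10 | 14 |
| $(4,3)$ | 4 | 6 | 8 |
| $(5,5)$ | 5 | 16 | 18 |

The exact value exceeds both earlier columns whenever $d\ge3$. The criterion of Lovitz and Petrov (2023), like ours, involves the ranks of all subsets. Here it requires $|I|\le\operatorname{rk}(I)+\min(s,|I|)-2$ for $|I|\ge2$, which implies Assumption 4 and is stronger in general. These array criteria are sufficient conditions. Our converses concern the causal effect itself and produce competing probability laws.

The characterization in Theorem 3.2 is for a categorical confounder and a complete $Z$. For continuous confounders, Theorem 3.1 is only a sufficient condition. Part 1 of Theorem 3.2 also excludes a null set of mediator laws, such as those that do not depend on $U$, and Theorem 4.1 is not uniform near that set.

# Appendix

## A Proofs of identification results

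### A.1 Proof of Theorem 3.1

Let $Q_U$ be the conditional law of $O$ given $U$. Almost surely it is a stratum law under which $b$ is integrable. Since $\mathcal F$ is countable, almost surely all its members have mean zero under $Q_U$. Hence $\mathbb E(b\mid U)=\Psi(Q_U)$. Taking expectations proves (i).

For a null function $1\{A=a\}f$, put $g(U)=\mathbb E(f\mid U,A=a)$. Assumption 1 gives $\mathbb E[g(U)\mid Z,A=a]=\mathbb E(f\mid Z,A=a)=0$. So $g(U)=0$ by Assumption 3, and (i) applies. Being a null function and being a generalized bridge depend only on the observed law. Every competing law therefore has the same value $\mathbb E\,b(O)$. ∎

### A.2 Proof of Proposition 3.1

Let $a\in\{0,1\}$, and let $B$ range over a countable $\pi$-system that generates the mediator's $\sigma$-field and contains the whole space. Consider the families
$$
\begin{aligned}
f_1&=1\{A=a,M\in B\}\{Y-h_1(W,M,a)\},& f_2&=(1-A)\{h_1(W,M,a)-h_0(W,a)\},\\
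f_3&=(1-A)q_0(Z)-A,& f_4&=1\{M\in B\}\{Aq_1(Z,M)-(1-A)q_0(Z)\}.
\end{aligned}
$$
BCS (Appendices C.2–C.3) deduce from completeness that the relevant equations in (2) hold with $U$ in place of the conditioning proxy. The corresponding families thus have mean zero given $U$. Let $Q$ be a stratum law, and let $v_a$ be its law of $M$ given $A=a$.

If the functions $f_1$ have mean zero under $Q$, then $\mathbb E_Q(Y\mid a,m)=\mathbb E_Qh_1(W,m,a)$ for $v_a$-almost every $m$, and hence for $v_0$-almost every $m$. So $\mathbb E_Q[h_1(W,M,a)\mid A=0]$ equals $\tau_Q$ for $a=1$ and $\mathbb E_Q(Y\mid A=0)$ for $a=0$. Adding $f_2$ shows that $\mathbb E_Qh_0(W,a)$ has the same values, so $\mathbb E_Qb_{\rm OR}=\Psi(Q)$. Adding $f_3$ instead gives $\mathbb E_Q[(1-A)q_0(Z)]=Q(A=1)$. Then $Z\perp(W,M)\mid A$ yields $\mathbb E_Qb_{\rm hyb}=\Psi(Q)$.

Finally, $f_3$ and $f_4$ give $\int_B\mathbb E_Q[q_1(Z,m)\mid A=1]\,v_1(\mathrm dm)=v_0(B)$. The integrand is therefore $\mathrm dv_0/\mathrm dv_1$, and $Z\perp(M,Y)\mid A$ yields $\mathbb E_Qb_{\rm IPW}=\Psi(Q)$. ∎

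### A.3 The solutions of system (5)

In this subsection we work over $\mathbb C$, with the $\omega_j$ fixed. A statement holds for *generic* $\nu\in\mathbb C^{2ks}$ if it holds outside a proper algebraic subset. Our statements are unchanged by rescaling the $\nu_{ja}$, so they then hold for almost every mediator law.

Put $V_I=\operatorname{span}\{\omega_j:j\in I\}$ and $e(I)=\operatorname{rk}(I)-1$. By (4),
$$
s\,e(I)-(|I|-1)=\{e(I)+\Delta(I)\}/2.\tag{7}
$$
The *subsystem* of $I$ is (5) formed from the classes in $I$ only.

We use the following count. Suppose that a parameter $\lambda$ ranges over a constructible set of dimension at most $L$. Suppose that each $\lambda$ imposes on $\nu$ a linear system of rank at least $R$, with coefficients polynomial in $\lambda$. The set of pairs $(\lambda,\nu)$ has dimension at most $L+2ks-R$. The theorem on the dimension of fibres (Shafarevich, 2013, Chapter 1, §6.3) then gives:

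> **(D)** For generic $\nu$, the set of $\lambda$ whose system is satisfied has dimension at most $L-R$. It is empty if $L<R$.

Projective parameters are handled in affine charts, and reduction modulo a vector is expressed by the exterior product with it. To compute $R$, note that the map $(\nu_j)\mapsto\sum_jg_j\otimes\nu_j$ has rank $s\dim\operatorname{span}\{g_j\}$.

The *tangent space* at $x_i$ consists of the triples $(\omega',v_0',v_1')$ such that $\omega'\otimes\nu_{ia}+\omega_i\otimes v_a'\in S_a$ for $a=0,1$, modulo the three rescaling directions. It is zero exactly when $x_i$ is simple.

**Lemma A.1.** Let the $\omega_j$ be distinct, and let $\Delta(I)\ge-\delta$ for all $I$, where $\delta\in\{0,1,2\}$. For generic $\nu$ the following hold.

(i) If $\omega_i\otimes v\in\operatorname{span}\{\omega_j\otimes\nu_{ja}:j\ne i\}$, then $v=0$. Hence the products are independent in each arm, and $\omega_i\otimes v\in S_a$ only if $v$ is a multiple of $\nu_{ia}$.

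(ii) Each tangent space has dimension at most $\delta$.

(iii) If $\delta=0$, then (5) has finitely many solutions. For each solution other than the $x_j$, there is a set $J$ with $|J|\ge2$ and $\Delta(J)=0$ such that
$$
\omega\otimes v_a=\sum_{j\in J}\alpha_{ja}\,\omega_j\otimes\nu_{ja}\quad(a=0,1),\qquad\text{all }\alpha_{ja}\ne0.\tag{8}
$$

*Proof.* There are finitely many possible supports for each linear relation below, so we may fix them.

(i) Suppose that $\omega_i\otimes v=\sum_{j\in I\setminus\{i\}}\alpha_j\omega_j\otimes\nu_{ja}$, where $v\neq0$, $i\in I$ and all $\alpha_j\ne0$. Then $|I|\ge2$, so $e(I)\ge1$. Reducing the first factor modulo $\omega_i$ eliminates $v$ and leaves a system of rank $s\,e(I)$. Its parameter is $\alpha$ up to scale, of dimension $|I|-2$. By (7),
$$
L-R=-1-\{e(I)+\Delta(I)\}/2<0.
$$

(ii) Denote reduction modulo $\omega_i$ by a bar. By (i), the linear map $(\omega',v_0',v_1')\mapsto\bar\omega'$ is injective on the tangent space. A nonzero vector in its image satisfies
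$$
\bar\omega'\otimes\nu_{ia}=\sum_{j\in I_a\setminus\{i\}}\alpha_{ja}\,\bar\omega_j\otimes\nu_{ja}\quad(a=0,1),
$$
where $i\in I_a$, $|I_a|\ge2$ and all $\alpha_{ja}\ne0$. In particular $\bar\omega'\in V_{I_a}/\mathbb C\omega_i$ for both $a$. So the direction of $\bar\omega'$ ranges over a set of dimension at most $\min_ae(I_a)-1$. The coefficients add $\sum_a(|I_a|-1)$ dimensions, and the system has rank $s\sum_ae(I_a)$. By (7),
$$
L-R\le-1-\{\Delta(I_0)+\Delta(I_1)\}/2\le\delta-1.
$$
The projectivized image therefore has dimension at most $\delta-1$.

(iii) If $\omega$ is proportional to some $\omega_i$, the solution is $x_i$ by (i). Otherwise, let $I_a$ be the support of the expansion of $\omega\otimes v_a$. Then $|I_a|\ge2$ and $\omega\in V_{I_0}\cap V_{I_1}$. Reduction modulo $\omega$ leaves a system of rank $s\sum_ae(I_a)$. Its parameters are $\omega$ and the two coefficient vectors, each up to scale, and they determine the solution. With $e_*=\dim(V_{I_0}\cap V_{I_1})-1$, equation (7) gives
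$$
L-R=e_*-\frac{e(I_0)+e(I_1)}2-\frac{\Delta(I_0)+\Delta(I_1)}2\le0.
$$
So there are finitely many solutions. There are none unless $V_{I_0}=V_{I_1}$ and $\Delta(I_0)=\Delta(I_1)=0$. In that case $I_0\cup I_1$ has the same rank as each $I_a$, and $\Delta(I_0\cup I_1)\ge0$ forces $I_0=I_1$. ∎

If $\Delta(I)\ge0$ for all $I$, the $\omega_j$ are automatically distinct, because an equal pair has $\Delta=-2$.

**Lemma A.2.** Let $\Delta(I)\ge0$ for all $I$, and let $|J|\ge2$ and $\Delta(J)=0$. For generic $\nu$, the subsystem of $J$ has a solution other than the $x_j$, $j\in J$, if and only if $J$ is not exceptional.

*Proof.* Since $\Delta(J)=0$, we have $e(J)=2l$ for an integer $l\ge1$. With $p=s-1$, this gives $|J|=1+2lp+l$. The unknowns range over $\mathbb P(V_J)\times\mathbb P^p\times\mathbb P^p$, which has dimension $2l+2p$. By independence of the products, each arm imposes $s(2l+1)-|J|=l+p$ equations that are bilinear in $(\omega,v_a)$. By Lemma A.1, there are finitely many solutions and each $x_j$ has multiplicity one.

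We apply Bézout's theorem on a product of projective spaces (Shafarevich, 2013, Chapter 4, §2.1). It says that, with multiplicity, the number of solutions of this square system is the coefficient of $\xi^{2l}\zeta_0^p\zeta_1^p$ in $(\xi+\zeta_0)^{l+p}(\xi+\zeta_1)^{l+p}$. This coefficient is
$$
\binom{l+p}{l}^2\ge(1+lp)^2=|J|+l(lp^2-1).
$$
It exceeds $|J|$ unless $l=p=1$. That is the exceptional case, in which both numbers equal $4$. ∎

### A.4 Replacing a latent class

We now turn an extra solution of (5) into a competing law. Let all variables be categorical, with positive probabilities. Let $T_{ja}$ be the table of $(W,M,Y)$ given $U=j$ and $A=a$.

**Lemma A.3.** Let $C_0$ and $C_1$ have rank $k$. Suppose that positive probability vectors satisfy $\omega\otimes v_a=\sum_j\alpha_{ja}\omega_j\otimes\nu_{ja}$ for $a=0,1$. Suppose that there is an $i$ such that, for all $a$, $z$ and $j\ne i$,
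$$
\alpha_{ia}>0,\qquad \alpha_{ia}C_a(z,j)>\alpha_{ja}C_a(z,i),\qquad T_{*a}:=\sum_{j'}\alpha_{j'a}T_{j'a}>0.\tag{9}
$$
Then some $k$-class law satisfying Assumptions 1–3 has the same observed law and has target $\Psi'$, where, with $\rho_*=v_0/v_1$,
$$
\Psi'-\Psi=\frac{P(A=1,U=i)}{\alpha_{i1}}\sum_{j,m}\alpha_{j1}\{\rho_*(m)-\rho_j(m)\}\,t_j(m).\tag{10}
$$
If the vectors $\rho_j$ are distinct and $(\omega,v_0,v_1)$ is none of the $x_j$, then (10) is a nonzero linear form in the $t_j(m)$.

*Proof.* Replace class $i$ by a class $*$ with tables $T_{*a}$, and keep the other tables. Put
$$
C_a'(z,*)=C_a(z,i)/\alpha_{ia},\qquad C_a'(z,j)=C_a(z,j)-\alpha_{ja}C_a'(z,*)\quad(j\ne i).
$$
These numbers are positive by (9). The mixtures $\sum_jC_a(z,j)T_{ja}$ are unchanged, so the observed law is unchanged. The $(W,M)$ margin of $T_{*a}$ is $\omega\otimes v_a$, so Assumptions 1–2 hold. The matrix $C_a'$ arises from $C_a$ by invertible column operations, so Assumption 3 holds.

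The change in (1) is $P'(A=1,U=*)\{\tau(*)-\sum_j\alpha_{j1}\tau(j)\}$, where $\tau(*)=\sum_m\rho_*(m)\sum_j\alpha_{j1}t_j(m)$. This is (10).

If the form is zero, then $\rho_j=\rho_*$ whenever $\alpha_{j1}\ne0$. When the $\rho_j$ are distinct, there is exactly one such $j$. Then $\omega=\omega_j$, $v_1=\nu_{j1}$ and $v_0=\rho_jv_1=\nu_{j0}$, so the triple is $x_j$. ∎

As the outcome law varies, the $t_j(m)$ vary affinely over an open set. A nonzero linear form in them is therefore nonzero for almost every outcome law.

### A.5 Proof of Theorem 3.2

**Part 1.** Lemma A.1 applies with $\delta=0$. For generic $\nu$, the products are independent and the $x_j$ are simple. Any further solution solves the subsystem of a set $J$ with $|J|\ge2$ and $\Delta(J)=0$. By Assumption 4 this set is exceptional, so Lemma A.2 excludes the solution.

Let $\mathcal F$ consist of two families. The first is $1\{A=a\}f(W,M)$, where $f$ ranges over a basis of the orthogonal complement of $S_a$. The second is
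$$
1\{A=a\}\Big[1\{(W,M,Y)\in B\}-\sum_jP\{(W,M,Y)\in B\mid U=j,A=a\}\,\chi_{ja}(W,M)\Big],
$$
where $B$ ranges over a countable generating $\pi$-system. All these functions are bounded and have mean zero given $(U,A)$. By Assumption 1 they are null functions.

Suppose that they have mean zero under a stratum law $Q$. By the first family, the law of $W$ and the two laws of $M$ under $Q$ solve (5), so they equal some $x_j$. Then $\mathbb E_Q(\chi_{ia}\mid A=a)=1\{i=j\}$. By the second family, the law of $(W,M,Y)$ given $A=a$ under $Q$ is that of class $j$. Hence $\tau_Q=\tau(j)$, and the integrand of (6) has mean $\Psi(Q)$. Theorem 3.1 completes the proof. For continuous $W$ or $M$, evaluate $f$ and $\chi_{ja}$ on the cells of the partitions and keep the original variables in $B$.

**Part 2.** Choose $I$ minimal under inclusion with $\Delta(I)<0$, and fix $i\in I$. For almost every mediator law the $\rho_j$ are distinct. We construct positive solutions of (5), different from $x_i$, that converge to $x_i$ and whose coefficients satisfy $\alpha_{ja}\to1\{j=i\}$.

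If $I=\{i,j\}$, then $\omega_i=\omega_j$. Take $\omega=\omega_i$ and $v_a=(1-\varepsilon)\nu_{ia}+\varepsilon\nu_{ja}$, with $\varepsilon\downarrow0$.

If $|I|\ge3$, minimality shows that the $\omega_j$, $j\in I$, are distinct. It also gives $\Delta(I)\ge\Delta(I\setminus\{i\})-2\ge-2$. So Lemma A.1 applies to the classes in $I$, with $\delta=-\Delta(I)\in\{1,2\}$. Consider their subsystem in real vectors $\omega\in V_I$, $v_0$ and $v_1$, each summing to one. It has $e(I)+2(s-1)$ unknowns and $2\{s\operatorname{rk}(I)-|I|\}$ equations. The unknowns outnumber the equations by $\delta$.

By Lemma A.1(ii), the Jacobian at $x_i$ has a kernel of dimension at most $\delta$, so it is surjective. By the implicit function theorem, the real solutions near $x_i$ form a manifold of dimension $\delta\ge1$. This gives the required sequence. Its coefficients converge because the products indexed by $I$ are independent.

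In both cases the terms of the sequence eventually differ from every $x_j$. Their forms (10) are then nonzero, and for almost every outcome law none of these countably many forms vanishes. For any given positive parameters, (9) holds far enough along the sequence. Lemma A.3 gives a competing law with $\Psi'\ne\Psi$.

**Part 3.** By Lemma A.2, some subsystem has an extra complex solution for generic $\nu$. By independence of all $k$ products, this solution is none of $x_1,\dots,x_k$. So it satisfies (8) for some set $J$. There are finitely many such sets. Hence for one of them, with $|J|\ge2$ and $\Delta(J)=0$, the set
$$
\mathcal Y=\{(\omega,v_0,v_1,\alpha,\nu):\ \omega\in V_J\text{ and (8) holds}\}
$$
projects onto a Zariski-dense set of $\nu$. We must obtain solutions that are real and positive.

*Step 1: a real point.* Let $B\subset J$ index a basis of $V_J$. Since $\Delta(J)=0$, we have $B\ne J$. Fix $i\in J\setminus B$. Equations (8) express $(\nu_{ja})_{j\in B}$ as real rational functions of the other coordinates, which are free. Thus $\mathcal Y$ is a graph.

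A rational map with Zariski-dense image has a surjective differential outside a proper algebraic subset. Such a subset contains no nonempty open set of real points. So $\mathcal Y$ has a real point at which:

- the projection to $\nu$ is a submersion;
- $\omega$ is a positive combination of the $\omega_j$, $j\in J$;
- all $\nu_{ja}$ are nonzero, and $v_a$ and $\nu_{ia}$ are linearly independent for $a=0,1$.

*Step 2: positivity.* Two operations preserve both $\mathcal Y$ and the submersion property. One rescales $\omega$, a $v_a$ or a $\nu_{ja}$, with the compensating change in $\alpha$. The other applies a single invertible real matrix to $v_a$ and to all $\nu_{ja}$ of the same arm.

Scale $\omega$ to sum to one. Choose a real linear form $\sigma_a$ that is nonzero at $v_a$ and at all $\nu_{ja}$, and that satisfies $\alpha_{ia}\sigma_a(\nu_{ia})\sigma_a(v_a)>0$. This is possible because $v_a$ and $\nu_{ia}$ are independent. Rescale these vectors so that $\sigma_a=1$ on each of them. Then $\alpha_{ia}>0$.

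Some affine bijection from $\{\sigma_a=1\}$ onto the hyperplane of vectors summing to one maps these finitely many vectors into the open simplex. It extends to an invertible linear map, which we apply. All the vectors are now positive probability vectors.

*Step 3: an open set of counterexamples.* A submersion has a continuous local section. So every nearby mediator law has a solution of (8) in positive probability vectors, which depends continuously on $\nu$ and has $\alpha_{ia}>0$. Choose such a mediator law with independent products and distinct $\rho_j$. Since $|J|\ge2$, its solution is none of the $x_j$.

Choose positive matrices $C_a$ of rank $k$ whose $i$th columns are small enough for the second inequality in (9). If the outcome law is positive and does not depend on $U$, then $T_{*a}>0$. Perturb such a law slightly so that (10) is nonzero. All the conditions used are open, so Lemma A.3 gives $\Psi'\ne\Psi$ on a neighbourhood of these parameters. ∎

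### A.6 Proof of Corollary 3.1

**Lemma A.4.** Let $\eta$ be regular. Every $k$-class parameter $\eta'$ with $p_{\eta'}=p_\eta$ is a relabelling of $\eta$. The derivative of $p_\eta$ is injective, and all parameters near $\eta$ are regular.

*Proof.* Let $G_a$ be the matrix with columns $\omega_j\otimes\nu_{ja}$. The table of $Z$ against $(W,M)$ in arm $a$ is $C_aG_a^\top$, which has rank $k$. So the columns of $G_a'$ form a basis of $S_a$, and the $x_j'$ are $k$ distinct solutions of (5). After relabelling, $G_a'=G_a$. Full column rank of $G_a$ gives $C_a'=C_a$. Full column rank of $C_a$ then gives $T_{ja}'=T_{ja}$.

If a direction $\dot\eta$ has $\dot p=0$, then $\dot C_aG_a^\top+C_a\dot G_a^\top=0$. Applying a left inverse of $C_a$ shows that the columns of $\dot G_a$ lie in $S_a$. Each $x_j$ is simple, and $\dot\omega_j$ and $\dot\nu_{ja}$ sum to zero, so these vectors vanish. As above, $\dot C_a=0$ and then $\dot T_{ja}=0$.

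The rank conditions and simplicity are open. Suppose that parameters $\eta_n\to\eta$ had extra solutions. By compactness of projective space, a subsequence of these solutions would converge to some $x_j$. This contradicts local uniqueness in the implicit function theorem, applied to a square nonsingular subset of the equations at $x_j$. ∎

Suppose that $r\ge k$. For almost every $(\omega_j)$ we have $\operatorname{rk}(I)=\min(|I|,d)$. Then $\Delta(I)=(2s-3)(|I|-1)$ for $|I|\le d$, and $\Delta(I)$ decreases in $|I|$ for $|I|\ge d$. Assumption 4 therefore holds exactly when $2(k-1)<(2s-1)(d-1)$ or $(k,d,s)=(4,3,2)$. The inequality is equivalent to $k\le\lceil(s-\frac12)(d-1)\rceil$.

In these cases almost every parameter is regular, and Lemma A.4 applies. In all other cases, Parts 2–3 of Theorem 3.2 and Fubini's theorem give a set of positive measure on which $\Psi$ is not determined. This set is semialgebraic, hence measurable.

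Suppose that $r<k$. Choose $\xi\ne0$ with $C_1\xi=0$. Fix $w$, $m$ and two outcome values $y\ne y'$. In each table $T_{j1}$, move signed mass $\varepsilon\xi_j$ from $(w,m,y)$ to $(w,m,y')$. For small $\varepsilon$ this gives a valid parameter with the same observed law. The target changes by
$$
\varepsilon(y'-y)\sum_jP(A=1,U=j)\,\xi_j\,\rho_j(m),
$$
which is nonzero for almost every mediator law. ∎

## B Proofs of semiparametric results

### B.1 Proof of Theorem 4.1

The tangent space of the model is the closure of the scores $g(X)+v(X)^\top\dot\ell_{\eta(X)}(O)$, where $g$ and $v$ are bounded and $\mathbb Eg(X)=0$. Along such a score the derivative of $\Psi$ is
$$
\mathbb E[g(X)\psi(\eta(X))+v(X)^\top\nabla\psi(\eta(X))].
$$
This is the inner product of the score with $\varphi(O;\eta(X))-\Psi$. That function is itself such a score, so it is the efficient influence function.

Next we show that there is a constant $c$ such that, with $\sigma$ ranging over relabellings,
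$$
\min_\sigma|\sigma\eta'-\eta|\le c\,|p_{\eta'}-p_\eta|\qquad(\eta\in K,\ \eta'\in H).\tag{11}
$$
Otherwise, compactness gives convergent sequences $\eta_n$ and $\eta_n'$, optimally labelled, with $|p_{\eta_n'}-p_{\eta_n}|/|\eta_n'-\eta_n|\to0$. Their limits coincide by Lemma A.4. A limit point of the normalized differences is then a unit vector in the kernel of the derivative of $p_\eta$. This contradicts Lemma A.4.

By the definition of $\hat\eta$, we have $|p_{\hat\eta(x)}-\pi(x)|\le2|\hat\pi(x)-\pi(x)|$. Both $H$ and $\varphi$ are invariant under relabelling. By (11) we may therefore assume that $|\hat\eta(x)-\eta(x)|\le2c|\hat\pi(x)-\pi(x)|$.

The function $\varphi$ is Lipschitz on $H$. Uniformly on $H\times H$, Taylor expansion gives
$$
\sum_o\dot\ell_{\eta'}(o)p_\eta(o)=\mathcal I(\eta')(\eta-\eta')+O(|\eta-\eta'|^2),
$$
and hence $\sum_o\varphi(o;\eta')p_\eta(o)-\psi(\eta)=O(|\eta-\eta'|^2)$. Given the training folds, the difference $\varphi(O;\hat\eta(X))-\varphi(O;\eta(X))$ thus has mean and variance of order $\|\hat\pi-\pi\|^2=o_p(n^{-1/2})$. By Chebyshev's inequality, its average over the held-out fold is $o_p(n^{-1/2})$. Summing over the folds proves the expansion. ∎

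### B.2 Proof of Theorem 4.2

By Lemma A.4, $\eta_n$ is eventually regular and $\mathcal I(\eta_*)$ is invertible. Hence $V(\eta_n)\to V(\eta_*)<\infty$.

For large $n$ both proxy matrices are invertible. The bridge functions in (2) then exist, are unique and satisfy the latent equations
$$
\sum_wh_1(w,m,1)\,\omega_j(w)=\mathbb E(Y\mid U=j,A=1,m),\qquad \mathbb E[q_1(Z,m)\mid U=j,A=1]=\rho_j(m).
$$
The second equation shows that $q_1(\cdot,m)$ converges. Its limit takes different values at some $z$ and $z'$, because $\rho_j(m)$ is not constant in $j$.

The bound $V_{\rm br}$ is the second moment of the influence function in Theorem 4.1 of BCS. On $\{A=1\}$ that function equals
$$
q_1(Z,M)\{Y-h_1(W,M,1)\}+h_0(W,1)-\Psi.
$$
Suppose that $V_{\rm br}(\eta_n)$ is bounded along a subsequence. The cell probabilities are bounded below, so the influence function is bounded in every cell. Subtracting its values at $z$ and $z'$, with the same $(w,m,y)$, shows that $h_1(\cdot,m,1)$ is bounded. A limit point of $h_1(\cdot,m,1)$ solves the first latent equation at $\eta_*$, contrary to the hypothesis. ∎
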